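# Share Value and Dictatorship in Automated Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liquidity providers who vote on the weights of a pool care about what their shares will be worth. We take as a provider's payoff the value of its share after fee-free arbitrage at its private price forecast. On weighted-product pools with $n\ge3$ assets, every deterministic rule without transfers that is unanimous and strategy-proof is then a dictatorship. No independence, continuity, or anonymity is assumed. The same holds for constant-elasticity pools of any fixed elasticity $\sigma\in(0,\infty)$, even when forecasts and weights are confined to an arbitrarily small subsimplex. The conclusion fails for two assets, for the logarithmic market scoring rule, and for the Aitchison loss used in earlier work. The proof gives a general dictatorship criterion for Bregman losses, with consequences for opinion pooling.

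## 1. Introduction

### 1.1 The Question

Feys (2026) studies rules by which liquidity providers (LPs) could choose the weights $\alpha$ of a trading function $\prod_i I_i^{\alpha_i}$. He proves that for $n\ge3$ assets, strategy-proofness is incompatible with a package of Arrovian axioms. The decisive axiom is *mechanism IIA*, which requires each exchange rate to be aggregated separately.

His LPs rank pools by Aitchison distance, the Euclidean distance between centered logarithms. He adopts this loss as a proxy and leaves open a derivation from share value. Under the proxy, a designer who gives up mechanism IIA can take a coordinatewise median in an orthonormal log-ratio basis. That rule is anonymous, unanimous, and strategy-proof.

Without fees, however, share value has a closed form, so no proxy is needed. *Which voting rules are strategy-proof when LPs maximize the value of their shares?*

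### 1.2 Contributions

Among deterministic unanimous rules without transfers, only dictatorships are, once $n\ge3$ (Theorem 5.1). This holds for the weighted-product family and for each weighted constant-elasticity family with $0<\sigma<\infty$. For weighted products it persists when a common concave analytic term, representing risk aversion or fee income, is added to log share value (Theorem 5.4).

These results follow from a criterion for Bregman losses (Theorem 4.1). In dimension at least two, a nondictatorial unanimous strategy-proof rule can exist only if the inverse Hessian of the generating function, evaluated on some fixed nonzero vector, is affine along some segment. For these pools it never is.

The criterion also applies to full-support beliefs on at least three states. Exactly one power divergence admits a nondictatorial unanimous strategy-proof opinion pool (Theorem 7.1). For a group investing in a complete market, the logarithm is the only utility of constant positive relative risk aversion that admits one (Corollary 7.2).

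### 1.3 The Design Fork and Scope

Feys lists four ways around his impossibility: drop mechanism IIA, drop anonymity, fix the pool in advance, or tolerate manipulation. With share-value payoffs, and with unanimity retained, the first two lead only to dictatorship, even when taken together. In particular, weighting votes by stake does not help unless one LP decides alone.

We do not treat lotteries, side payments, or rules restricted to a finite menu of pools.

### 1.4 Related Literature

The dictatorship theorems of Gibbard (1973), Satterthwaite (1975), Barberà and Peleg (1990), and Zhou (1991) use domains with many preferences for each peak. Our basic domain has exactly one.

Such thin domains often admit good rules. For Euclidean distance in the plane, the anonymous unanimous strategy-proof rules are generalized coordinatewise medians (Kim and Roush, 1984; Peters, van der Stel, and Storcken, 1993). Jia (2026) characterizes coordinatewise order statistics in every dimension, adding translation equivariance and bounded individual influence. On the simplex, Brandt et al. (2024) obtain a strategy-proof rule for Leontief utilities, and impossibilities for $\ell_1$ and $\ell_\infty$ losses that assume efficiency and proportionality. Chambers, Echenique, and Hayashi (2024) study belief aggregation for a shared portfolio and ask whether attractive strategy-proof rules exist. Corollary 7.2 addresses that question.

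Several of our tools are borrowed. Option sets are as in Barberà and Peleg (1990), convex indirect utilities as in Rochet (1987), and the reduction to two agents is standard (see Aswal, Chatterji, and Sen, 2003). For Euclidean distance, the automatic Lipschitz continuity in Lemma 4.4 is due to Jia (2026), who also compares two convex potentials with the rule on the diagonal. The obstruction itself is in Lemmas 4.5 and 4.6.

### 1.5 Outline

Sections 2 and 3 give the model and axioms. Section 4 proves the criterion, and Section 5 applies it to pools. Section 6 marks its limits, Section 7 treats opinion pools, and Section 8 lists open questions.

## 2. Setup

There are $n$ assets and $m\ge2$ LPs. Let $\Delta^\circ$ be the open probability simplex in $\mathbb R^n$, and let $T$ be the hyperplane of zero-sum vectors.

### 2.1 Trading Functions

Choose units so that the current reserves are $\mathbf 1=(1,\dots,1)$. Fix an elasticity $\sigma\in(0,\infty)$ and put $\gamma=1-1/\sigma$. The LPs choose $\alpha\in\Delta^\circ$, and the pool uses
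$$f_\alpha(I)=\Big(\sum_i\alpha_iI_i^\gamma\Big)^{1/\gamma}\quad(\sigma\ne1),\qquad f_\alpha(I)=\prod_iI_i^{\alpha_i}\quad(\sigma=1).$$
Its opening marginal prices are proportional to $\alpha$.

### 2.2 Liquidity Providers and Their Preferences

Each LP owns a fixed positive fraction of the pool and privately forecasts the market price vector, normalized to $p\in\Delta^\circ$. Fee-free arbitrage at prices $p$ leaves the pool with value
$$V_\sigma(p,\alpha)=\min\{p\cdot I: f_\alpha(I)\ge1\}$$
(Angeris and Chitra, 2020; Evans, 2020). The first-order conditions give $I_i=(\alpha_iV_\sigma/p_i)^\sigma$, and hence
$$V_\sigma(p,\alpha)=\Big(\sum_i\alpha_i^\sigma p_i^{1-\sigma}\Big)^{1/(1-\sigma)}\quad(\sigma\neq1),\qquad V_1(p,\alpha)=\prod_i(p_i/\alpha_i)^{\alpha_i}.$$

For real $\sigma\notin\{0,1\}$ define the *power divergence*
$$L_\sigma(p,\alpha)=\frac{\sum_i\alpha_i^\sigma p_i^{1-\sigma}-1}{\sigma(\sigma-1)}.$$
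Its limits are $L_1=\sum_i\alpha_i\log(\alpha_i/p_i)$ and $L_0=\sum_ip_i\log(p_i/\alpha_i)$. Each $L_\sigma(p,\cdot)$ is strictly convex, with minimum at $\alpha=p$.

For $\sigma>0$, the value $V_\sigma$ is a strictly decreasing function of $L_\sigma$. For example, $V_1=e^{-L_1}$. So an LP ranks pools by $L_\sigma$, and its peak is the pool that quotes its forecast.

**Remark 2.1 (Relation to Aitchison Geometry).** Feys's fair rule, the weighted Aitchison centroid, has a natural meaning here: it maximizes the weighted average of the LPs' $\log V_1$. Moreover, $L_1$ is asymptotic to $1/(2n)$ times squared Aitchison distance as both arguments approach the uniform pool.

### 2.3 Design Regions

A protocol may impose minimum weights. A *design region* is a set
$$W=\{\alpha\in\Delta^\circ:\alpha_i>c_i\text{ for all }i\},\qquad c_i\ge0,\quad\sum_ic_i<1.$$
Both forecasts and chosen weights lie in $W$. These regions include $\Delta^\circ$ and arbitrarily small neighborhoods of each of its points.

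## 3. Axioms

A *mechanism* is a map $M:W^m\to W$. Deposits are held fixed, so a deposit-dependent rule is covered one deposit profile at a time.

**(U) Unanimity.** $M(p,\dots,p)=p$ for every $p$.

**(SP) Strategy-proofness.** Whatever the others report, no LP obtains a strictly preferred outcome by misreporting.

A mechanism is *dictatorial* if it always returns the report of one fixed LP. We use the same terms on other domains in which a preference is identified by its unique peak. We assume neither continuity nor measurability.

**Lemma 3.1 (Standard Consequences of (SP)).** *Let $M$ satisfy (SP).*

*(a) Replacing any report by the current outcome leaves the outcome unchanged.*

*(b) A group with a common peak cannot gain by a common misreport.*

*Proof.* For (a), an LP whose peak is the current outcome can obtain it, so it must obtain it truthfully. For (b), return the group's reports to the truth one at a time. Each step weakly improves the outcome for the common preference. ∎

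## 4. A Dictatorship Criterion

Let $\Omega\subseteq\mathbb R^d$ be nonempty, open, and convex. Let $G:\Omega\to\mathbb R$ be smooth with positive definite Hessian $H$, and put $Q=H^{-1}$. Then $\nabla G$ is a diffeomorphism onto an open set. Write
$$S_z(x)=G(z)+\nabla G(z)\cdot(x-z),\qquad D(x,z)=G(x)-S_z(x).$$
An LP with peak $x$ suffers the *Bregman loss* $D(x,z)$ at outcome $z$. Equivalently, its utility is $S_z(x)$, which is affine in $x$. Let $\langle u,v\rangle_z=u^\top H(z)v$, with norm $|\cdot|_z$.

**(N) Nonaffinity.** There is no nondegenerate segment $s\mapsto y+sb$ in $\Omega$ and vector $\eta\ne0$ with $\eta\cdot b=0$ for which $s\mapsto\eta^\top Q(y+sb)\eta$ is affine.

**Theorem 4.1 (Dictatorship for Bregman Losses).** *Let $d\ge2$ and $m\ge2$, and let $G$ satisfy (N). Every $M:\Omega^m\to\Omega$ satisfying (U) and (SP) for the loss $D$ is dictatorial.*

After two local estimates, the proof has four steps.

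1. A two-LP rule is locally Lipschitz, has convex option sets, and is additive along lines (Section 4.2).
2. Unless it is dictatorial, some option set has a boundary segment ending at the other LP's report (Section 4.3).
3. Condition (N) fails on such a segment (Section 4.4).
4. The case of $m$ LPs reduces to that of two (Section 4.5).

### 4.1 Local Estimates

**Lemma 4.2.** *For each compact $C\subset\Omega$ there are $c,\delta>0$ with the following property. If $x\in C$, $|y-x|\le\delta$, and $D(x,z)\le D(x,y)$, then $|z-x|\le c|y-x|$.*

*Proof.* We have $\nabla_zD(x,z)=H(z)(z-x)$, so $D(x,\cdot)$ increases along rays from $x$. On a ball of fixed radius about $x$ it is comparable to $|z-x|^2$, uniformly for $x\in C$. Outside that ball it is therefore bounded below by a positive constant. For small $\delta$ the point $z$ must lie in the ball, and the comparison gives the claim. ∎

The next lemma is the Bregman version of a familiar property of convex projections (Zarantonello, 1971).

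**Lemma 4.3.** *Let $O\subseteq\Omega$ be convex and $z\in O$. Let $K$ be the tangent cone, the closure of $\mathbb R_{\ge0}(O-z)$. If $z_\varepsilon$ minimizes $D(z+\varepsilon u,\cdot)$ over $O$, then as $\varepsilon\downarrow0$,*
$$z_\varepsilon=z+\varepsilon Pu+o(\varepsilon),$$
*where $P$ is the projection onto $K$ for $\langle\cdot,\cdot\rangle_z$.*

*Proof.* By Lemma 4.2, the vectors $k_\varepsilon=(z_\varepsilon-z)/\varepsilon\in K$ are bounded. For bounded $k$,
$$D(z+\varepsilon u,z+\varepsilon k)=\tfrac12\varepsilon^2|u-k|_z^2+O(\varepsilon^3).$$
If $k\in\mathbb R_{\ge0}(O-z)$, then $z+\varepsilon k\in O$ for small $\varepsilon$. So every limit point of $k_\varepsilon$ is at least as close to $u$ as every such $k$, and must equal $Pu$. ∎

### 4.2 Additivity Along Lines

Through Section 4.4, $g:\Omega^2\to\Omega$ satisfies (U) and (SP). Its *option sets* are
$$O_1(y)=g(\Omega,y)\ni y,\qquad O_2(x)=g(x,\Omega)\ni x.$$
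Put $\pi=\nabla G\circ g$, and let $A$ and $B$ be the Jacobians of $\pi$ in $x$ and in $y$. For a function or distribution $\Theta$ on $\Omega^2$ and reals $s>r$, write
$$\Theta^{s,r}(w,b)=\Theta(w+sb,\,w+rb).$$
This is an invertible linear change of variables.

**Lemma 4.4 (Structure of Two-LP Rules).**

*(a) The rule $g$ is locally Lipschitz, and $A,B$ are symmetric and positive semidefinite almost everywhere.*

*(b) All option sets are convex.*

*(c) Whenever $w\in[x,y]$,*
$$S_{g(x,y)}+S_w=S_{g(x,w)}+S_{g(w,y)}.\tag{1}$$

*(d) As $\varepsilon\downarrow0$, $(A+B)^{\varepsilon,0}\to H(w)$ locally in $L^1$ on $\{(w,b):w\pm b\in\Omega\}$.*

*Proof. Step 1: two potentials.* Let $U_1(x,y)=S_{g(x,y)}(x)$ and $U_2(x,y)=S_{g(x,y)}(y)$. By (SP), $U_1(x,y)=\max_{z\in O_1(y)}S_z(x)$. Thus $U_1$ is convex in $x$ with subgradient $\pi$, and $S_y(x)\le U_1\le G(x)$. The symmetric statements hold for $U_2$. Hence $U_1$, $U_2$, and $\pi$ are locally bounded. Also
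$$U_1-U_2=(x-y)\cdot\pi.\tag{2}$$

For fixed $x$, we have $\pi=\nabla_yU_2$ for almost every $y$, so $U_1(x,\cdot)$ is measurable by (2). Being continuous in $x$, the function $U_1$ is jointly measurable. The same holds for $U_2$. By Fubini's theorem,
$$\pi=\nabla_xU_1=\nabla_yU_2$$
almost everywhere and as distributions. So $A$ and $B$ are symmetric positive semidefinite matrices of distributions.

*Step 2: the mixed derivative.* The distribution $\tau_{ijk}=\partial_{x_i}\partial_{y_j}\pi_k$ is symmetric in $i,k$ and in $j,k$, hence in all three indices. Apply $\partial_{x_i}\partial_{y_j}$ to (2). The term $\partial_{y_j}\pi_i-\partial_{x_i}\pi_j$ appears on both sides, and what remains is $\sum_k(x_k-y_k)\tau_{ijk}=0$. By symmetry,
$$\sum_j(x_j-y_j)\,\partial_{y_j}A=0,\qquad\sum_i(x_i-y_i)\,\partial_{x_i}B=0.\tag{3}$$

*Step 3: integration along lines.* Fix $r_0<0<s_0$ and work on the open set of pairs $(w,b)$ with $w+r_0b,\ w+s_0b\in\Omega$. There the distributions $\Theta^{s,r}$ depend smoothly on $r_0\le r<s\le s_0$, as one sees by moving the change of variables to the test function. Since $x-y=(s-r)b$, equation (3) says that
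$$A^{s,r}\text{ is independent of }r,\qquad B^{s,r}\text{ is independent of }s.\tag{4}$$
Thus $\partial_s\pi^{s,r}=A^{s,r}b$ is independent of $r$. For $r<0<s$ and small $\varepsilon>0$ it follows that
$$\pi^{s,r}+\pi^{\varepsilon,-\varepsilon}=\pi^{s,-\varepsilon}+\pi^{\varepsilon,r}.$$
Since $D(x,g(x,y))\le D(x,y)$, Lemma 4.2 gives $\pi^{\varepsilon,-\varepsilon}\to\nabla G(w)$ locally uniformly. Therefore
$$\pi^{s,r}+\nabla G(w)=\pi^{s,0}+\pi^{0,r}.\tag{5}$$
Differentiating in $w$ and canceling by (4), we obtain
$$H(w)=A^{0,r}+B^{s,0}.\tag{6}$$

*Step 4: regularity.* Every pair $(x,y)$ equals $(w,w-b)$ for some $(w,b)$ in the set of Step 3, if we take $r_0=-1$ and $s_0$ small. So (6) gives $0\le A\le H(x)$ on $\Omega^2$. Likewise $0\le B\le H(y)$. All first derivatives of $\pi$ are thus locally bounded, and $\pi$ agrees almost everywhere with a locally Lipschitz map $\tilde\pi$.

For almost every $y$, the convex function $U_1(\cdot,y)$ has gradient $\tilde\pi(\cdot,y)$ almost everywhere. It is therefore $C^1$, so $\pi(x,y)=\tilde\pi(x,y)$ for all $x$. Now for *every* $x$ we have $\pi(x,\cdot)=\tilde\pi(x,\cdot)$ almost everywhere. The same argument for $U_2(x,\cdot)$ gives equality everywhere. This proves (a).

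Since $A\le H(x)$ and $U_1$ is continuous, $G-U_1(\cdot,y)$ is convex for every $y$. This function is $D(\cdot,g(\cdot,y))\ge0$, and its zero set is $O_1(y)$ by Lemma 3.1(a). This and the symmetric statement prove (b).

*Step 5: parts (c) and (d).* By (5) and continuity, the two affine functions in (1) have the same gradient. To compare their values, put $x_t=w+t(x-w)$ and consider
$$U_1(x_t,y)+S_w(x_t)-U_1(x_t,w)-S_{g(w,y)}(x_t),\qquad 0\le t\le1.$$
This vanishes at $t=0$. Its derivative vanishes by the gradient identity for $w\in[x_t,y]$. Taking $t=1$ proves (c).

Finally, (4) gives $B^{\varepsilon,0}=B^{1,0}$ and
$$A^{\varepsilon,0}(w,b)=A^{\varepsilon,\varepsilon-1}(w,b)=A^{0,-1}(w+\varepsilon b,b).$$
The right side tends to $A^{0,-1}$ locally in $L^1$. Now (d) follows from (6). ∎

### 4.3 Nondictatorial Rules Have Edges

An *edge* of $g$ is a segment $[y,z]\subseteq O_1(y)$ with $z\neq y$ that lies in a supporting hyperplane of $O_1(y)$. That is, some $\eta\ne0$ satisfies $\eta\cdot(y-z)=0$ and $\eta\cdot(a-z)\le0$ for all $a\in O_1(y)$.

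**Lemma 4.5.** *If $d\ge2$ and $g$ has no edge, then $g$ is dictatorial.*

*Proof. Step 1: the two responses commute.* Call $(x,y)$ *regular* if $g$ is differentiable there and $A,B$ are symmetric positive semidefinite there. Almost every pair is regular, by Lemma 4.4(a) and Rademacher's theorem.

At a regular pair put $z=g(x,y)$. The partial Jacobians of $g$ are $X=Q(z)A$ and $Y=Q(z)B$. Both are self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_z$. The first-order conditions for truthful reporting give
$$X(x-z)=0,\qquad Y(y-z)=0.\tag{7}$$

For $a\in O_2(x)\setminus\{z\}$ we have $S_z(y)\ge S_a(y)$ and $S_z(z)>S_a(z)$. So $z$ is the unique best option for the peak $(y+z)/2$. This holds at every pair, and therefore
$$g=g\circ\Phi,\qquad\Phi(x,y)=\Big(x,\frac{y+g(x,y)}2\Big).$$
The map $\Phi$ is locally Lipschitz, with Jacobian determinant $\det((\mathrm{Id}+Y)/2)\ge2^{-d}$ almost everywhere. By the area formula, this determinant integrates to zero over the preimage of any Borel null set, so that preimage is null. Hence $\Phi(x,y)$ is also regular for almost every $(x,y)$.

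Let $\tilde X,\tilde Y$ be the partial Jacobians at $\Phi(x,y)$. The chain rule gives
$$X=\tilde X+\tfrac12\tilde YX,\qquad Y=\tfrac12\tilde Y(\mathrm{Id}+Y),$$
so $\tilde X=(\mathrm{Id}+Y)^{-1}X$. Both pairs have outcome $z$, so $\tilde X$ is self-adjoint for the same inner product. It follows that $X$ and $Y$ commute.

*Step 2: invertibility forces the outcome to be a report.* Suppose also that $A+B$ is invertible, so that $X+Y$ is. In a common orthonormal eigenbasis of $X$ and $Y$, no basis vector lies in both kernels. The kernels are therefore orthogonal, and (7) gives $\langle x-z,y-z\rangle_z=0$.

Put $\eta=H(z)(x-z)$. Since $z$ minimizes $D(x,\cdot)$ on the convex set $O_1(y)$, we have $\eta\cdot(a-z)\le0$ on that set. If $z\notin\{x,y\}$, then $[y,z]$ is an edge. So for almost every $(x,y)$,
$$A+B\text{ invertible}\quad\Longrightarrow\quad g(x,y)\in\{x,y\}.\tag{8}$$

*Step 3: approaching the diagonal.* By Lemma 4.4(d), there is a sequence $\varepsilon_j\downarrow0$ along which $(A+B)^{\varepsilon_j,0}\to H(w)$ almost everywhere. By (8), for almost every $(w,b)$ with $w\pm b\in\Omega$ and all large $j$,
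$$g(w+\varepsilon_jb,w)\in\{w,\ w+\varepsilon_jb\}.$$
Let $P_w$ be the projection onto the tangent cone of $O_1(w)$ at $w$. Lemma 4.3 gives $P_wb\in\{0,b\}$. For almost every $w$ this holds for all $b$, by Fubini's theorem and the continuity and positive homogeneity of $P_w$.

Since $d\ge2$, the set $\mathbb R^d\setminus\{0\}$ is connected, so $P_w=0$ or $P_w=\mathrm{Id}$. In the first case $O_1(w)=\{w\}$. In the second, $w$ is interior to $O_1(w)$, and we claim that $O_2(w)=\{w\}$.

If not, convexity gives $b\ne0$ such that $y=w-\varepsilon b\in O_2(w)$ and $x=w+\varepsilon b\in O_1(w)$ for all small $\varepsilon>0$. With $z=g(x,y)$, equation (1) reads $S_z=S_x+S_y-S_w$. Taking gradients gives $z-w=O(\varepsilon^2)$, so $D(w,z)=O(\varepsilon^4)$. But evaluating at $w$ gives
$$D(w,z)=D(w,x)+D(w,y)=\varepsilon^2|b|_w^2+O(\varepsilon^3).$$
This contradiction proves the claim.

*Step 4: one LP decides everywhere.* The sets
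$$Z_1=\{w:g(x,w)=w\text{ for all }x\},\qquad Z_2=\{w:g(w,y)=w\text{ for all }y\}$$
are closed in $\Omega$. By Step 3 they cover almost all of $\Omega$, hence all of it. If $w\in Z_1$ and $w'\in Z_2$, then $w=g(w',w)=w'$. If both sets were nonempty, their union would thus be a single point. So one of them is $\Omega$, and $g$ is dictatorial. ∎

### 4.4 Edges Violate Nonaffinity

**Lemma 4.6.** *If $g$ has an edge, then (N) fails.*

*Proof.* Let $[y,y+b]$ be an edge, and put $y_s=y+sb$ for $0<s<1$. The normal cone of $O_1(y)$ at $y_s$ is
$$\mathcal N=\{\nu:\nu\cdot b=0,\ \nu\cdot(a-y)\le0\text{ for all }a\in O_1(y)\}\ne\{0\}.$$
It does not depend on $s$. Neither does its polar, the tangent cone $K$.

*Step 1: choosing a direction.* Take $\eta\ne0$ in the relative interior of $\mathcal N$, and put $u=Q(y_{1/2})\eta$. Let $k_s$ be the projection of $u$ onto $K$ for $\langle\cdot,\cdot\rangle_{y_s}$, and let $\eta_s=H(y_s)(u-k_s)$. Then $\eta_s\in\mathcal N$ and $\eta_s\cdot k_s=0$. Both vectors are continuous in $s$, with $k_{1/2}=0$ and $\eta_{1/2}=\eta$.

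For $s$ in some interval $J=(\frac12,\frac12+\delta)$, the vector $\eta_s$ remains in the relative interior of $\mathcal N$. The linear function $\nu\mapsto\nu\cdot k_s$ is nonpositive on $\mathcal N$ and vanishes at $\eta_s$, so it vanishes on $\mathcal N$. In particular,
$$\eta\cdot k_s=0\qquad(s\in J).\tag{9}$$

*Step 2: tilting the edge.* For small $\varepsilon>0$, put $x_s=y+s(b+\varepsilon u)$ and $z_s=g(x_s,y)$. For each fixed $s$, Lemma 4.3 gives
$$z_s=y_s+\varepsilon sk_s+o(\varepsilon).\tag{10}$$
Define the affine function $E_\varepsilon=S_{x_{1/2}}-S_{z_{1/2}}$. It does not depend on $s$, and its gradient is $\frac12\varepsilon\eta+o(\varepsilon)$.

Fix $s\in J$ and let $z'=g(x_s,x_{1/2})$. Since $x_{1/2}\in[x_s,y]$, equation (1) gives
$$S_{z'}=S_{z_s}+E_\varepsilon.$$
Taking gradients yields $z'-z_s=\frac12\varepsilon Q(y_s)\eta+o(\varepsilon)$. Evaluating at $z_s$ then yields
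$$-E_\varepsilon(z_s)=D(z_s,z')=\tfrac18\varepsilon^2\,\eta^\top Q(y_s)\eta+o(\varepsilon^2).$$
By (9) and (10), $E_\varepsilon(z_s)=E_\varepsilon(y_s)+o(\varepsilon^2)$. Hence
$$\eta^\top Q(y_s)\eta=\lim_{\varepsilon\downarrow0}\,\big(-8\varepsilon^{-2}E_\varepsilon(y_s)\big)\qquad(s\in J).$$
A pointwise limit of affine functions of $s$ is affine. Since $\eta\cdot b=0$, condition (N) fails. ∎

### 4.5 Proof of Theorem 4.1

Lemmas 4.5 and 4.6 settle $m=2$. For general $m$, call a group *decisive* if the outcome is $x$ whenever all its members report $x$.

Let $C$ be a nonempty proper group. Assigning $x$ to $C$ and $y$ to its complement defines a two-LP rule satisfying (U) and (SP), by Lemma 3.1(b). That rule is dictatorial. Suppose it always returns $x$. Take any profile in which $C$ reports $x$, with outcome $z$, and replace the other reports by $z$. Lemma 3.1(a) shows that $z=x$. So $C$ is decisive. In the other case its complement is.

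The full group is decisive by (U), so there is a minimal decisive group $C$. Suppose it splits into nonempty parts $C_1,C_2$. Assign $x$ to $C_1$, $y$ to $C_2$, and a fixed $w$ to everyone else. The resulting rule $h(x,y)$ satisfies (U) and (SP), so without loss of generality $h(x,y)=x$.

By minimality $C_1$ is not decisive, so its complement is. This gives $h(x,w)=w$, a contradiction for $x\ne w$. Hence $C$ is a single LP. ∎

## 5. The Impossibility for Share-Value Preferences

### 5.1 Statement of the Impossibility

**Theorem 5.1 (Dictatorship in Pool Design).** *Let $n\ge3$, $m\ge2$, and $\sigma\in(0,\infty)$, and let $W$ be a design region. For the payoffs $V_\sigma$, a mechanism $M:W^m\to W$ satisfies (U) and (SP) if and only if it is dictatorial.*

We put the preferences in Bregman form and check (N), first for weighted products and then for the other elasticities. In both cases $d=n-1$.

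### 5.2 Weighted Products

We allow an extra term for later use. Let $R$ be concave on the closed simplex and real-analytic on a neighborhood of it. Consider the utilities
$$\theta\cdot\alpha-\sum_i\alpha_i\log\alpha_i+R(\alpha),\qquad\theta\in T.\tag{11}$$
If $R=0$ and $\theta$ is the centered logarithm of $p$, this is $\log V_1(p,\alpha)$ up to a term independent of $\alpha$.

**Lemma 5.2.** *The peak $\alpha(\theta)$ of (11) defines a bijection $T\to\Delta^\circ$. In the coordinate $\theta$, the preferences are Bregman preferences satisfying (N).*

*Proof.* Put $\Psi(\alpha)=\sum_i\alpha_i\log\alpha_i-R(\alpha)$. Its Hessian is positive definite on $T$, and its inward slope at the boundary is $-\infty$. So (11) has a unique maximizer, which is interior. It is the point where the gradient of $\Psi$ along $T$ equals $\theta$. Thus $\theta\mapsto\alpha(\theta)$ is an analytic diffeomorphism.

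Let $G(\theta)$ be the maximum of (11). Legendre duality gives $S_z(\theta)=\theta\cdot\alpha(z)-\Psi(\alpha(z))$, which is the required form. It also gives, for $\eta\in T$,
$$\eta^\top Q(\theta)\eta=\eta^\top\nabla^2\Psi(\alpha(\theta))\,\eta\ \ge\ \sum_i\frac{\eta_i^2}{\alpha_i(\theta)}.$$

Suppose the left side is affine on a segment of the line $\theta=y+sb$, where $b,\eta\in T\setminus\{0\}$. By analyticity it is affine on the whole line. Choose $i$ with $\eta_i\ne0$ and $j$ with $b_j\ne b_i$. Since $\nabla R$ is bounded, the first-order condition gives
$$\log(\alpha_j/\alpha_i)=s(b_j-b_i)+O(1).$$
So $1/\alpha_i\ge\alpha_j/\alpha_i$ grows exponentially in one direction, a contradiction. ∎

### 5.3 Other Elasticities

For real $\sigma\notin\{0,1\}$, put
$$\rho=\frac1{1-\sigma},\qquad\beta=\rho-1=\frac\sigma{1-\sigma},\qquad N(x)=\Big(\sum_ix_i^\rho\Big)^{1/\rho}.$$
Use the coordinate $x\in\Delta^\circ$ with $x_i\propto p_i^{1-\sigma}$. Its inverse is $p_i=(x_i/N(x))^\rho$.

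**Lemma 5.3.** *In this coordinate, the preferences given by $L_\sigma$ are the Bregman preferences of $G=\operatorname{sgn}(\beta)N$ on $\Delta^\circ$, and (N) holds.*

*Proof. Step 1: Bregman form.* If $z$ is the coordinate of $\alpha$, then $\partial_iN(z)=\alpha_i^\sigma$. By homogeneity, $S_z(x)=\operatorname{sgn}(\beta)\sum_i\alpha_i^\sigma x_i$. This ranks outcomes as $-L_\sigma$ does, because $\beta$ has the sign of $\sigma(1-\sigma)$. Differentiating again gives
$$v^\top\nabla^2G(x)v=|\beta|N(x)\bigg[\sum_ip_i\Big(\frac{v_i}{x_i}\Big)^2-\Big(\sum_ip_i\frac{v_i}{x_i}\Big)^2\bigg].$$
The bracket is a variance, and it is positive for $v\in T\setminus\{0\}$.

*Step 2: the inverse Hessian.* Take a segment $x=y+sb$ and $\eta\in T\setminus\{0\}$ with $\eta\cdot b=0$. Put $\zeta=\eta-(\eta\cdot y)\mathbf 1$. Then $\zeta\ne0$, and $\zeta\cdot x=0$ along the segment. We have
$$\eta^\top Q(x)\eta=\max_{v\in T}\big(2\zeta\cdot v-v^\top\nabla^2G(x)v\big).$$
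Adding a multiple of $x$ to $v$ changes neither term. So we may maximize instead over the $v$ with $\sum_ip_iv_i/x_i=0$. The maximizer is $v_i=\zeta_ix_i^2/(|\beta|Np_i)$, and
$$\psi:=|\beta|\,\eta^\top Q(x)\eta=N(x)^\beta\sum_i\zeta_i^2x_i^{1-\beta}.$$

*Step 3: the cases $\beta\ge1$ and $\beta<0$.* Here $(t,N)\mapsto t^{1-\beta}N^\beta$ is jointly convex, being the perspective of a convex power. If $\beta\ge1$, it is strictly increasing in $N$, and $N=G$ is strictly convex along the segment. If $\beta<0$, it is strictly decreasing in $N$, and $N=-G$ is strictly concave. Either way, $\psi$ is strictly convex.

*Step 4: the case $0<\beta<1$.* If $\psi$ is affine on a segment, then by analyticity it is affine on the entire chord of $\Delta^\circ$ containing it. Parametrize the chord by the distance $t$ from one endpoint. Some coordinates are positive multiples of $t$, and the others have positive limits. As $t\downarrow0$,
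$$N^\beta=a(t)+c\,t^{1+\beta}+o(t^{1+\beta}),\qquad\sum_i\zeta_i^2x_i^{1-\beta}=h(t)+c'\,t^{1-\beta}.$$
Here $a$ and $h$ are analytic at $0$, and $a(0),c>0$. The numbers $h(0),c'\ge0$ are not both zero.

If $c'>0$, then $\psi=a(0)h(0)+a(0)c't^{1-\beta}+O(t)$. If $c'=0$, then $\psi$ is an affine function plus $c\,h(0)t^{1+\beta}+o(t^{1+\beta})$. Neither expression is affine. ∎

### 5.4 Proof of Theorem 5.1

Dictatorships satisfy both axioms. For the converse, note that (N) passes to open convex subsets. By Theorem 4.1 and Lemmas 5.2 and 5.3, it suffices to show that $W$ is convex in the relevant coordinate. A constraint $\alpha_i>c_i$ with $c_i>0$ takes one of three forms:

- For $\sigma=1$, it is $\theta_i-\log\sum_je^{\theta_j}>\log c_i$.
- For $0<\sigma<1$, it is $x_i>c_i^{1/\rho}N(x)$, with $N$ convex.
- For $\sigma>1$, it is $x_i<c_i^{1/\rho}N(x)$, with $N$ concave.

Each defines an open convex set. ∎

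### 5.5 Risk, Fees, and Richer Preferences

**Theorem 5.4 (Common Concave Corrections).** *Let $n\ge3$ and $m\ge2$. Suppose all LPs have utilities (11) with the same $R$, concave on the closed simplex and real-analytic near it. Every mechanism on $\Delta^\circ$ satisfying (U) and (SP) is dictatorial.*

*Proof.* Combine Lemma 5.2 with Theorem 4.1. ∎

For example, suppose each LP believes log prices are Gaussian, with a private mean and common covariance $\Sigma$. If all have constant relative risk aversion $\kappa\ge1$, their log certainty equivalents have the form (11) with $R(\alpha)=-\frac{\kappa-1}2\alpha^\top\Sigma\alpha$. A common concave analytic fee yield may be added to $R$.

Admitting further beliefs or risk attitudes alongside point forecasts offers no escape either.

**Corollary 5.5 (Larger Domains).** *In the setting of Theorem 5.1, let LPs report from any set of complete transitive preferences on $W$ that contains the forecast preferences. If a rule satisfies (SP), and satisfies (U) on forecast profiles, then it always selects a best pool for one fixed LP.*

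*Proof.* On forecast profiles there is a dictator, say LP 1. Take any profile, with outcome $\alpha$. Replacing the other reports one at a time by the forecast $\alpha$ preserves the outcome, as in Lemma 3.1(a). LP 1 can now obtain any $\alpha'\in W$ by reporting the forecast $\alpha'$. By (SP), it weakly prefers $\alpha$ to every $\alpha'$. ∎

## 6. Where the Impossibility Does Not Arise

Three standard median constructions (Moulin, 1980; Border and Jordan, 1983) mark the limits of Theorem 5.1. Each is anonymous, continuous, and unanimous. For even $m$, use the lower median.

**Two assets.** The loss $L_\sigma(p,\cdot)$ is single-peaked on an interval, so the median satisfies (SP). The step that fails is the connectedness argument in Lemma 4.5.

**The Aitchison loss.** Here $Q$ is constant, and the coordinatewise median in an orthonormal log-ratio basis satisfies (SP). By Remark 2.1, this loss is the quadratic approximation of $L_1$ at the uniform pool. Yet Theorem 5.1 holds on arbitrarily small regions around that pool.

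**The logarithmic market scoring rule.** This market maker allows net positions $I\in\mathbb R^n$ with $\sum_i\alpha_ie^{-(I_i-1)/\lambda}\le1$, for a fixed $\lambda>0$. Its value after arbitrage is $1-\lambda L_0(p,\alpha)$. The conditional weights
$$h_k(\alpha)=\frac{\alpha_k}{\alpha_k+\dots+\alpha_n},\qquad k<n,$$
identify $\Delta^\circ$ with $(0,1)^{n-1}$, and
$$\sum_ip_i\log\alpha_i=\sum_{k<n}\Big[p_k\log h_k(\alpha)+(p_{k+1}+\dots+p_n)\log\big(1-h_k(\alpha)\big)\Big].$$
The $k$th term is strictly concave in $h_k(\alpha)$, with peak $h_k(p)$. Taking the median of each $h_k$ therefore satisfies (SP) on $\Delta^\circ$, for every $n$.

## 7. The Transferred Impossibility for Opinion Pools

Now read $p$ as an expert's belief and $\alpha$ as the pooled belief.

**Theorem 7.1 (Power Divergences).** *Let $n\ge3$, $m\ge2$, and $\sigma\in\mathbb R$. A nondictatorial pool $(\Delta^\circ)^m\to\Delta^\circ$ satisfying (U) and (SP) for the loss $L_\sigma$ exists if and only if $\sigma=0$.*

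*Proof.* For $\sigma\ne0$, apply Theorem 4.1 with Lemma 5.2 or Lemma 5.3. For $\sigma=0$, use the last construction of Section 6. ∎

Suppose next that a group invests one unit in Arrow securities with fixed prices $q_i>0$. Its members share a utility with constant relative risk aversion $\kappa>0$ and have private full-support beliefs. The group pools the reported beliefs and buys the portfolio that is optimal for the pooled belief.

**Corollary 7.2 (Shared Portfolios).** *With at least three states and two members, a nondictatorial pool $(\Delta^\circ)^m\to\Delta^\circ$ satisfying (U) and (SP) exists if and only if $\kappa=1$.*

*Proof.* The optimal budget shares for belief $p$ are $a_i(p)\propto(p_iq_i^{\kappa-1})^{1/\kappa}$. This map is a bijection of $\Delta^\circ$. For $\kappa\ne1$, the expected utility of shares $a$ is
$$\frac1{1-\kappa}\sum_ip_iq_i^{\kappa-1}a_i^{1-\kappa}.$$
It ranks $a$ as $-L_{1-\kappa}(a(p),a)$ does. The same is true of logarithmic utility at $\kappa=1$. Apply Theorem 7.1. ∎

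**Remark 7.3 (External Bayesianity).** Theorem 7.1 assumes no external Bayesianity. Under the Aitchison loss, that assumption would not by itself give an impossibility. The log-ratio median commutes with translations, and hence with common Bayesian updates. The pooling theorem of Feys (2026) should therefore be read with the locality hypothesis of Genest (1984), under which each unnormalized pooled probability depends only on the reported probabilities of that outcome.

## 8. Discussion

### 8.1 Open Questions

**(Q1) An exact criterion.** Condition (N) is sufficient for dictatorship. Which Bregman losses that violate it admit a nondictatorial unanimous strategy-proof rule?

**(Q2) Approximate incentives.** On a small design region, a suitable median is nearly strategy-proof. How fast can the largest gain from manipulation vanish with the region's diameter, among anonymous unanimous rules?

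**(Q3) Path-dependent fees.** Theorem 5.4 covers fee income only through a common concave term. Does dictatorship persist in a model that derives fee income from the sequence of trades?

### 8.2 Concluding Remarks

With three or more assets and share-value payoffs, the choice of invariant determines whether LPs can share control through a deterministic unanimous strategy-proof vote. Under the logarithmic market scoring rule they can. Under a weighted product, or any fixed elasticity in $(0,\infty)$, one LP must decide.

## References

Angeris, G., and T. Chitra (2020). Improved price oracles: Constant function market makers. *ACM Conference on Advances in Financial Technologies*.

Aswal, N., S. Chatterji, and A. Sen (2003). Dictatorial domains. *Economic Theory* 22.

Barberà, S., and B. Peleg (1990). Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7.

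Border, K., and J. Jordan (1983). Straightforward elections, unanimity and phantom voters. *Review of Economic Studies* 50.

Brandt, F., M. Greger, E. Segal-Halevi, and W. Suksompong (2024). Optimal budget aggregation with star-shaped preference domains. arXiv:2402.15904.

Chambers, C., F. Echenique, and T. Hayashi (2024). Manipulation of belief aggregation rules. arXiv:2405.01655.

Evans, A. (2020). Liquidity provider returns in geometric mean markets. arXiv:2006.08806.

Feys, F. M. V. (2026). Fairness and strategy-proofness in automated market makers. arXiv:2606.04959.

Genest, C. (1984). A characterization theorem for externally Bayesian groups. *Annals of Statistics* 12.

Gibbard, A. (1973). Manipulation of voting schemes: A general result. *Econometrica* 41.

Jia, J. (2026). Strategyproof aggregation in Euclidean spaces: Rigidity and median optimality. arXiv:2609.19394.

Kim, K. H., and F. W. Roush (1984). Nonmanipulability in two dimensions. *Mathematical Social Sciences* 8.

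Moulin, H. (1980). On strategy-proofness and single peakedness. *Public Choice* 35.

Peters, H., H. van der Stel, and T. Storcken (1993). Range convexity, continuity, and strategy-proofness of voting schemes. *Zeitschrift für Operations Research* 38.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.

Satterthwaite, M. (1975). Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10.

Zarantonello, E. (1971). Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*. Academic Press.

Zhou, L. (1991). Impossibility of strategy-proof mechanisms in economies with pure public goods. *Review of Economic Studies* 58.
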